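# Minimum risk paths with actual lengths: the size of linear and semidefinite models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mixed strategies of minimum expected accident cost can be computed by a linear program with one variable per arc, provided that a trip is measured only up to the point where an accident stops it. This paper determines the price of using actual path lengths. We consider acyclic networks and models which may depend arbitrarily on the accident data, while the lengths enter only through a linear side constraint. For relative error $\varepsilon$ we build a linear model of size $\varepsilon^{-1/2}$ times a polynomial in the input size. The main result is that the exponent $1/2$ cannot be lowered, even by semidefinite programming. For every $\delta>0$ and all small $\varepsilon$ there is a network, with a number of arcs polynomial in $\log(1/\varepsilon)$, on which every such model has size at least $\varepsilon^{-1/2+\delta}$. In particular exact models of polynomial size do not exist. The same construction shows that an exact description of the paths of length at most $D$ can require size $D^{1-\delta}$. No complexity assumption is used.

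**Keywords:** routing, hazardous materials, mixed strategies, extended formulations, semidefinite programming, lower bounds.

## 1. INTRODUCTION

A route for a dangerous shipment is judged by its length and by the damage it may cause. Suppose that an accident occurs on the arc $e$ with probability $p_e$, costs $c_e$ and ends the trip. The expected cost of a path $P=(e_1,\dots,e_L)$ is

$$c(P):=\sum_{i=1}^L y_{i-1}\,p_{e_i}c_{e_i},\qquad y_i:=\prod_{j\le i}(1-p_{e_j}), \tag{1}$$

and $y(P):=y_L$ is the probability of arriving. Erkut and Verter (1998) replace (1) with an additive approximation. Serafini (2006) minimizes it exactly, by dynamic programming and also by a linear program whose variables are the probabilities of entering the arcs. With one more constraint this program yields nondominated mixed strategies, that is random choices of a path, for cost and length.

The length in that constraint is the expected distance covered before the trip ends. Serafini points out that the actual length $\ell(P):=\sum_{e\in P}d_e$ cannot be written in his variables. For actual lengths he gives up mixed strategies and turns to other methods, one of which works on $D$ copies of the graph, with $D$ a bound on the length. It is natural to ask whether other variables would give a small model for

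$$\mathrm{OPT}(d,D):=\min\{\mathbb E\,c(P):\ \mathbb E\,\ell(P)\le D\}, \tag{2}$$

where the minimum is over mixed strategies. As is usual for extended formulations (Yannakakis (1991)), the model must be written before $d$ and $D$ are known. Otherwise the answer could be built into it.

We show that no choice of variables gives an exact model of polynomial size, and we find the sharp dependence on the accuracy for acyclic networks. Up to factors polynomial in the input size, $\varepsilon^{-1/2}$ linear inequalities are enough for relative error $\varepsilon$. No smaller power is enough, even with a semidefinite constraint. The hard networks have small and almost equal accident probabilities, and almost equal costs. The exponent $1/2$ is familiar from the approximation of a disc by a polygon, but in that case auxiliary variables reduce the size to $O(\log(1/\varepsilon))$ (Ben-Tal and Nemirovski (2001)). Here they cannot.

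Our networks encode a knapsack equation. Superpolynomial lower bounds for linear descriptions of knapsack polytopes were derived by Pokutta and Van Vyve (2013) and Avis and Tiwary (2015) from the theorem of Fiorini et al. (2015). Approximate descriptions were studied by Braun et al. (2015). These bounds do not give the sharp power of the knapsack capacity. Abboud et al. (2022) obtain the sharp power for the running time of subset sum and bicriterion path algorithms, assuming the Strong Exponential Time Hypothesis. Our bounds concern size and are unconditional.

The closest work in method is that of Lee, Raghavendra and Steurer (2015) on semidefinite formulations. For matrices with about $N^k$ rows, like those we need, their general theorem gives a bound of about $N^{k/4}$, which would lead to the exponent $1/8$. In Section 2 we refine their argument and reach $N^{(1-\delta)k}$. In Section 3 we define the models and give the linear one. In Section 4 we build the hard networks and prove the lower bounds, including the one which matches the $D$ copies of the graph.

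## 2. BOUNDING THE ORDER OF SEMIDEFINITE FACTORIZATIONS

By a *system of size $\rho$* we mean any number of linear equations in real variables $\zeta$, together with a constraint $\mathcal A(\zeta)\succeq0$. Here $\mathcal A$ is an affine map into the symmetric matrices of order $\rho$. A diagonal $\mathcal A$ gives a linear program with $\rho$ inequalities.

A *factorization of order $\rho$* of a matrix $M$ is a representation $M(x,a)=\operatorname{tr}(A_xB_a)$ with positive semidefinite matrices $A_x,B_a$ of order $\rho$. The link between the two notions is known (Gouveia, Parrilo and Thomas (2013), Fiorini et al. (2015)). We need it in the following form.

**Lemma 1:** *Let $Z\ne\emptyset$ be the solution set of a system of size $\rho$. The matrix $\psi(\zeta)$, indexed by the points $\zeta\in Z$ and the affine functions $\psi$ nonnegative on $Z$, has a factorization of order $\rho+1$.*

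Proof: Take $\zeta^0$ in the relative interior of $Z$. Every $\zeta\in Z$ appears with positive weight in a convex combination of points of $Z$ equal to $\zeta^0$. Hence $\mathcal A(\zeta)$ vanishes on the kernel of $\mathcal A(\zeta^0)$, and the same then holds on the affine hull of $Z$. Restrict the variables to this hull and the matrices to the orthogonal complement of this kernel. The system is now strictly feasible, so duality gives $\psi(\zeta)=\operatorname{tr}(\mathcal A(\zeta)Y_\psi)+y_\psi$ with $Y_\psi\succeq0$ and $y_\psi\ge0$. The constant takes one more diagonal entry. ∎

We use the following result without proof. The functional is due to Grigoriev (2001), and the bound on its density to Lee, Raghavendra and Steurer (2015). Both state it in $0/1$ variables. All expectations in this section are uniform.

**Lemma 2:** *For odd $K\ge3$ there is a function $\mu:\{-1,1\}^K\to\mathbb R$ such that $|\mu|\le K^{3/2}$, $\mathbb E\,\mu=1$, $\mathbb E\,\mu(b)(b_1+\dots+b_K)^2=0$, and $\mathbb E\,\mu g^2\ge0$ for every polynomial $g$ of degree less than $K/2$.* ∎

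Fix integers $r\ge1$, $N\ge2$ and an odd $k\ge3$. Put

$$K:=k^r,\qquad X:=\{0,\dots,N-1\}^k,\qquad \Omega:=\{1,\dots,k\}^r\times\{0,\dots,N-1\}^r .$$

For $x\in X$ and $I=(i_1,\dots,i_r)\in\{1,\dots,k\}^r$ write $x_I:=(x_{i_1},\dots,x_{i_r})$. Let $\Omega(x)\subset\Omega$ be the set of the $K$ pairs $(I,x_I)$. For $a\in\{-1,1\}^\Omega$ define

$$M(x,a):=\Big(\sum_{\omega\in\Omega(x)}a_\omega\Big)^2-\frac12 . \tag{3}$$

Since $K$ is odd, $1/2\le M\le K^2$.

The next proof follows the plan of Lee, Raghavendra and Steurer: replace $B_a$ with the square of a matrix polynomial of low degree, and show that a random $x$ sees little of this degree. There are two changes. First, we discard the rows with large trace instead of rescaling the factorization, and this doubles the exponent. Second, we attach the signs to overlapping $r$-tuples of coordinates, whereas their matrix corresponds to $r=1$. Half of the signs then involve almost all the coordinates. A similar reuse of variables appears in Razborov (2016).

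**Theorem 3:** *The order $\rho$ of any factorization of (3) satisfies*

$$\rho\ \ge\ \frac{1}{2^{k+9}K^8}\left(\frac{N}{17\,r\,k\,K^5\ln N}\right)^{\tau},\qquad \tau:=2^{-1/r}k .$$

Proof: We may assume $\rho\le N^k$, since otherwise there is nothing to prove. Let $\bar A:=\mathbb E_xA_x$. Restrict all matrices to the range of $\bar A$, and replace $A_x$ with $\bar A^{-1/2}A_x\bar A^{-1/2}$ and $B_a$ with $\bar A^{1/2}B_a\bar A^{1/2}$. We get a factorization of order at most $\rho$ with $\mathbb E_xA_x=\mathrm{Id}$. Consequently $\operatorname{tr}B_a=\mathbb E_xM(x,a)\le K^2$. Moreover $X_0:=\{x:\operatorname{tr}A_x\le2\rho\}$ contains at least half of $X$, by Markov's inequality.

Let $\mu_x(a)$ be the value of $\mu$ at the $K$ signs indexed by $\Omega(x)$, and define

$$F(a):=K^{-2}\,\mathbb E_x\big[\mathbf 1_{X_0}(x)\,\mu_x(a)\,A_x\big].$$

Then $-\mathrm{Id}\preceq F(a)\preceq\mathrm{Id}$, and the entries of $F$ have degree at most $K$ in $a$. By Lemma 2, $\mathbb E_a\,\mu_x(a)M(x,a)=-1/2$ for each $x$. Hence $\mathbb E_a\operatorname{tr}(F(a)B_a)\le-1/(4K^2)$. Let $\nu(a):=\max\{0,-\lambda_{\min}(F(a))\}$. From $\operatorname{tr}(F(a)B_a)\ge-K^2\nu(a)$ we obtain

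$$\mathbb E_a\,\nu(a)\ge\gamma:=\frac1{4K^4}.$$

We now replace $B_a$ with a square. Put

$$q:=\lceil(2/\gamma)\ln(2\rho)\rceil,\qquad R(a):=(\mathrm{Id}-F(a))^q,\qquad \sigma_j:=\mathbb E_a\operatorname{tr}(\mathrm{Id}-F(a))^j .$$

We have $\operatorname{tr}(\mathrm{Id}-F)^{2q}\ge(1+\nu)^{2q}-1$ and $1+\gamma\ge e^{\gamma/4}(1+\gamma/2)$. Jensen's inequality therefore gives

$$\sigma_{2q}\ge(1+\gamma)^{2q}-1\ge\rho\,(1+\gamma/2)^{2q}.$$

The numbers $\sigma_j/\sigma_0$ are the moments of a nonnegative random variable, and $\sigma_0\le\rho$. So $\sigma_{2q+1}/\sigma_{2q}\ge(\sigma_{2q}/\sigma_0)^{1/(2q)}\ge1+\gamma/2$, that is

$$\mathbb E_a\operatorname{tr}(FR^2)=\sigma_{2q}-\sigma_{2q+1}\le-\frac\gamma2\,\sigma_{2q}. \tag{4}$$

Next we bound the same quantity from below. Expand

$$R(a)=\sum_{T\subset\Omega,\ |T|\le Kq}R_T\prod_{\omega\in T}a_\omega .$$

With the Frobenius norm, Parseval's identity gives $\sum_T\|R_T\|^2=\sigma_{2q}$. For a matrix function $Y(a)$ write $\|Y\|_x^2:=\mathbb E_a\|A_x^{1/2}Y(a)\|^2$. Given $x$, split $R=R'_x+R''_x$, where $R''_x$ collects the terms with $|T\cap\Omega(x)|>K/2$. Again by Parseval, $\|R'_x\|_x\le\|R\|_x$.

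Once the signs outside $\Omega(x)$ are fixed, the entries of $A_x^{1/2}R'_x$ have degree less than $K/2$. Thus $\mathbb E_a\,\mu_x\|A_x^{1/2}R'_x\|^2\ge0$ by Lemma 2. Moreover

$$\|A_x^{1/2}R\|^2-\|A_x^{1/2}R'_x\|^2=\big\langle A_x^{1/2}R''_x,\ A_x^{1/2}(R+R'_x)\big\rangle .$$

By the Cauchy-Schwarz inequality and $|\mu|\le K^2$ it follows that

$$K^{-2}\,\mathbb E_a\,\mu_x\operatorname{tr}(A_xR^2)\ge-2\,\|R\|_x\,\|R''_x\|_x . \tag{5}$$

Let $\pi$ be the maximum of $\Pr_x\{|T\cap\Omega(x)|>K/2\}$ over the sets $T$ with $|T|\le Kq$. Since $\mathbb E_xA_x=\mathrm{Id}$, and $A_x\preceq2\rho\,\mathrm{Id}$ on $X_0$, we have

$$\mathbb E_x\|R\|_x^2=\sigma_{2q},\qquad \mathbb E_x\big[\mathbf 1_{X_0}\|R''_x\|_x^2\big]\le2\rho\,\pi\,\sigma_{2q}.$$

Multiply (5) by $\mathbf 1_{X_0}$, average over $x$ and apply Cauchy-Schwarz once more. This gives $\mathbb E_a\operatorname{tr}(FR^2)\ge-2\sqrt{2\rho\pi}\,\sigma_{2q}$. By comparison with (4),

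$$\rho\,\pi\ge\gamma^2/32=2^{-9}K^{-8}. \tag{6}$$

It remains to estimate $\pi$. An element $(I,v)$ of $\Omega$ proposes the value $v_j$ for the coordinate $i_j$, for $j=1,\dots,r$. The elements of $T$ propose at most $rKq$ values for each coordinate. Say that the coordinate $i$ is hit if $x_i$ is one of them. If $(I,x_I)\in T$, all the coordinates in $I$ are hit. So with $j$ coordinates hit we have $|T\cap\Omega(x)|\le j^r$, and this exceeds $K/2$ only if $j>\tau$. The coordinates are independent, so a union bound gives

$$\pi\le2^k(rKq/N)^\tau$$

(trivially so if $rKq>N$). Finally $\rho\le N^k$ implies $q\le17kK^4\ln N$, and the claim follows from (6). ∎

## 3. MODELS WITH ACTUAL LENGTHS

A *network* is an acyclic directed graph with $n$ nodes and $m$ arcs, each arc lying on a path from $s$ to $t$, with data $0<p_e<1$ and $c_e>0$. All paths go from $s$ to $t$, and $\chi^P$ is the incidence vector of $P$. A mixed strategy has arc frequencies $z=\mathbb E\,\chi^P$, which form a unit flow, and $\mathbb E\,\ell(P)=\sum_ed_ez_e$.

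**Definition 4:** *An $\varepsilon$-model of a network is a system in variables $z\in\mathbb R^m$, $V\in\mathbb R$ and any auxiliary variables, such that $z$ is a unit flow from $s$ to $t$ in every solution and, for all $d\ge0$ and all $D$,*

$$\mathrm{OPT}(d,D)\ \le\ \inf\Big\{V:\ \sum_ed_ez_e\le D\Big\}\ \le\ (1+\varepsilon)\,\mathrm{OPT}(d,D).$$

*The infimum is over the solutions of the system, and infeasible problems have value $+\infty$. The model is exact if $\varepsilon=0$.*

The coefficients may depend in any way on the graph, on $p$ and on $c$. A relaxation which underestimates (2) by a factor at most $1+\varepsilon$ becomes an $\varepsilon$-model when $V$ is rescaled.

An obvious construction records a rounded survival probability at each node. Its error estimate is proportional to the grid step, which leads to $1/\varepsilon$ levels. To make the error quadratic we record a residual budget, round it at random, and add a logarithmic correction to the objective. Budget states (see White (1993)) and randomized interpolation on a grid (see Kushner and Dupuis (1992)) are known devices. Their combination with the correction gives the identity (9) below.

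Let $c_{\min}:=\min_Pc(P)$, $\kappa:=\max_Pc(P)/c_{\min}$ and $y_{\min}:=\min_Py(P)$. These numbers can be computed by dynamic programming. For rational data their logarithms are polynomially bounded in the input size.

**Theorem 5:** *For $0<\varepsilon\le1$ every network has a linear $\varepsilon$-model of size*

$$O\big(m\,n\,\varepsilon^{-1/2}\,\log(2\kappa)\,\log(2/y_{\min})\big).$$

Proof: Let $h:=\sqrt\varepsilon/(8n)$. We use the scales $\lambda=2^jc_{\min}$ with $0\le j\le\log_2\kappa$. The grid $U_\lambda$ consists of the numbers $(\lambda/2)(1+h)^j$, $j\ge0$, up to the first one which is at least $4\lambda/y_{\min}$.

Call a triple $(e,\lambda,u)$, with $u\in U_\lambda$, admissible if

$$v:=\frac{u-p_ec_e}{1-p_e}$$

lies between the extremes of $U_\lambda$. In this case let $\theta(\cdot\mid e,\lambda,u)$ be the distribution with mean $v$ on the two consecutive grid points enclosing $v$. There is one variable $\xi(e,\lambda,u)\ge0$ for each admissible triple. These are the only inequalities, so the size is as stated.

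Let $\delta^+(i)$ and $\delta^-(i)$ be the sets of arcs leaving and entering the node $i$. The equations are

$$\begin{aligned}
&\sum_{e\in\delta^+(s)}\sum_{\lambda,u}\xi(e,\lambda,u)=1,\qquad z_e=\sum_{\lambda,u}\xi(e,\lambda,u)\quad\forall e,\\
&\sum_{e\in\delta^+(i)}\xi(e,\lambda,u')=\sum_{e\in\delta^-(i)}\sum_u\theta(u'\mid e,\lambda,u)\,\xi(e,\lambda,u)\quad\forall i\ne s,t,\ \forall\lambda,\ \forall u'\in U_\lambda,
\end{aligned}\tag{7}$$

and

$$V=\sum_{e,\lambda,u}\xi(e,\lambda,u)\Big[\mathbf 1_{e\in\delta^+(s)}(u-\lambda)-\lambda\ln(1-p_e)-\mathbf 1_{e\in\delta^-(t)}\,\lambda\sum_{u'}\theta(u'\mid e,\lambda,u)\ln\frac{u'}\lambda\Big]. \tag{8}$$

A solution defines a random process. The first triple is drawn according to $\xi$, the next budget according to $\theta$, the next arc with probability proportional to $\xi$ at the current node, scale and budget, and so on. By (7) and induction in topological order, each triple is used with probability $\xi(e,\lambda,u)$ and the process reaches $t$. It produces a scale $\lambda$, a path $P=(e_1,\dots,e_L)$ and budgets $u_0,\dots,u_L$. We have $\mathbb E\,\chi^P=z$ and, by (8),

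$$V=\mathbb E\big[u_0-\lambda-\lambda\ln(y_Lu_L/\lambda)\big].$$

Let $v_i$ be the value which was rounded to $u_i$. Then $y_iv_i=y_{i-1}(u_{i-1}-p_{e_i}c_{e_i})$, and summing over $i$ gives

$$y_Lu_L=u_0-c(P)+\sum_iy_i(u_i-v_i).$$

The last sum has mean zero, because $y_i$ is determined before the $i$-th rounding. With $\varphi(x):=x-1-\ln x\ge0$ we conclude that

$$V=\mathbb E\,c(P)+\mathbb E\big[\lambda\,\varphi(y_Lu_L/\lambda)\big]. \tag{9}$$

Thus every solution gives a mixed strategy with frequencies $z$ and cost at most $V$. This proves the first inequality of Definition 4.

For the second it is enough, by convexity, to find for each path $P$ a solution with $z=\chi^P$ and $V\le(1+\varepsilon)c(P)$. Choose the scale with $\lambda\le c(P)<2\lambda$. Start from the largest grid point $u_0\le c(P)+\lambda$ and follow $P$, rounding according to $\theta$. Put

$$C_i:=\sum_{j>i}y_{j-1}p_{e_j}c_{e_j},\qquad T_i:=y_iu_i-C_i .$$

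We claim that all the triples met are admissible and that

$$|T_i-\lambda|\le4h(i+1)\lambda\le\sqrt\varepsilon\,\lambda/2 .$$

The bound holds for $i=0$. If it holds for $i-1$, then $y_iv_i=T_{i-1}+C_i$ lies in $[\lambda/2,4\lambda]$. Hence $v_i\in[\lambda/2,4\lambda/y_{\min}]$ and the triple is admissible. Also $|T_i-T_{i-1}|=y_i|u_i-v_i|\le hy_iv_i\le4h\lambda$, which proves the claim.

The probabilities with which this process uses the triples satisfy (7). Now $y_Lu_L=T_L$, and $\varphi(x)\le(x-1)^2$ for $x\ge1/2$. So (9) gives $V\le c(P)+\varepsilon\lambda/4\le(1+\varepsilon/4)c(P)$. ∎

The unused part of the tolerance allows the coefficients of (8) to be rounded up to rationals. Note that $z$ carries no error. Further linear constraints on the frequencies, such as limits on the use of single arcs, are therefore met exactly.

## 4. NETWORKS REQUIRING LARGE MODELS

We first embed the matrix (3) in a graph with integer arc weights $w_e$, and then turn the weights into accident data. Consistency is enforced through averages, as in Abboud et al. (2022), who use the sets of Behrend (1946). We do not need those sets, because the sum of squares on which they are based can be placed in the objective.

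Keep $r,k,N,K$ as in Section 2 and put

$$L:=K^2+k,\qquad \Delta:=2rk^{2r-1},\qquad \beta:=\Delta N,\qquad W:=\beta^k .$$

The graph is a chain of $L$ stages, each consisting of parallel arcs. (A simple graph is obtained by splitting each arc in two, with weight zero on the second half. This only doubles $L$ and $m$.) The stages are of two kinds.

- For each coordinate $i$ there is a stage with one arc for each $x_i\in\{0,\dots,N-1\}$. Its weight is $\Delta(N-1-x_i)\beta^{i-1}$.
- For each ordered pair $(I,I')$ of $r$-tuples of coordinates there is a stage with one arc for each pair $v,v'\in\{0,\dots,N-1\}^r$. This arc casts $2r$ *votes*, namely $v_j$ for the coordinate $i_j$ and $v'_j$ for the coordinate $i'_j$. A vote of value $u$ for the coordinate $i$ adds $u\beta^{i-1}$ to the weight of the arc.

There are $m=K^2N^{2r}+kN$ arcs, and $0\le w_e\le W$. A path chooses a point $x\in X$ and casts exactly $\Delta$ votes $u_{i1},\dots,u_{i\Delta}$ for each coordinate $i$. Let $P_x$ be the path which chooses $x$ and has $u_{ij}=x_i$ for all $i,j$. Write $w(P):=\sum_{e\in P}w_e$ and put

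$$b:=\Delta(N-1)\sum_{i=1}^k\beta^{i-1},\qquad H:=(K^2+1)(1+k\Delta N^2).$$

**Lemma 6:** *All the paths $P_x$ have weight $b$. For every $a\in\{-1,1\}^\Omega$ there is an affine function $H_a$ such that:*

*(i) $H_a(\chi^{P_x})=M(x,a)-1/2$ for all $x\in X$;*

*(ii) $H_a(\chi^P)\ge0$ if $w(P)=b$;*

*(iii) $H_a(\chi^P)\ge-H$ for all paths $P$.*

Proof: We have

$$w(P)-b=\sum_i\beta^{i-1}\Big(\sum_ju_{ij}-\Delta x_i\Big).$$

Each bracket is an integer smaller than $\beta$ in absolute value. Hence $w(P)=b$ if and only if all the brackets vanish. The quantity

$$S(P):=\sum_i\Big(\sum_ju_{ij}^2-\Delta x_i^2\Big)$$

is a sum over the arcs of $P$, and it is at least $-k\Delta N^2$. If $w(P)=b$ it equals $\sum_{i,j}(u_{ij}-x_i)^2$, which is zero for $P=P_x$ and at least one otherwise.

Give the arc $(v,v')$ of the stage $(I,I')$ the sign $a_{(I,v)}a_{(I',v')}$, and let $G_a(P)$ be the sum of the $K^2$ signs along $P$. Then $G_a(P)\ge-K^2$ and $G_a(P_x)=M(x,a)+1/2$. The function $H_a:=G_a-1+(K^2+1)S$ has the three properties. ∎

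Now fix a rational $\eta\in(0,1]$ and put

$$\bar p:=\frac{\eta}{8L},\qquad \vartheta:=\frac{\eta\,\bar p}{8W},\qquad \alpha_i:=1+2i\bar p .$$

For an arc $e$ of the $i$-th stage define

$$1-p_e:=(1-\bar p)(1-\vartheta)^{w_e},\qquad c_e:=\frac{2\bar p}{p_e}-\alpha_i . \tag{10}$$

Then $\bar p\le p_e\le(1+\eta/8)\bar p$ and $1\le\alpha_i\le1+\eta/4$, so that $1-\eta/2\le c_e\le1$. The accident probability of every path lies between $\frac{15}{16}L\bar p$ and $\frac98L\bar p$, and hence below $\eta/2$. In particular $c(P)\le1$, $y_{\min}\ge1/2$ and $\kappa\le3$. The logarithmic factors of Theorem 5 are thus bounded on these networks.

**Lemma 7:** *There is an affine function $\Lambda$ of one variable such that $c(P)-\Lambda(w(P))$ is zero if $w(P)=b$, and at least $\vartheta^2/4$ otherwise.*

Proof: By (10), $p_ec_e=\alpha_i(1-p_e)-\alpha_{i-1}$ in the $i$-th stage. So the sum (1) telescopes to $\alpha_Ly(P)-1$. This means that $c(P)=\Phi(w(P))$ for the convex function

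$$\Phi(j):=\alpha_L(1-\bar p)^L(1-\vartheta)^j-1 .$$

Since $(1-\bar p)^L(1-\vartheta)^b=y(P_x)\ge1/2$, we have

$$\Phi(b+1)-2\Phi(b)+\Phi(b-1)=\alpha_L(1-\bar p)^L(1-\vartheta)^{b-1}\vartheta^2\ge\vartheta^2/2 .$$

Let $\Lambda$ be the line through $(b,\Phi(b))$ with slope $(\Phi(b+1)-\Phi(b-1))/2$. Then $\Phi-\Lambda$ is at least $\vartheta^2/4$ at $b\pm1$, and by convexity at every integer different from $b$. ∎

**Lemma 8:** *Let $0<\varepsilon\le\vartheta^2/(16H)$. If the network (10) has an $\varepsilon$-model of size $\rho$, then $M$ has a factorization of order $\rho+2$.*

Proof: Consider the affine functions

$$\psi_a(z,V):=H_a(z)+\frac{4H}{\vartheta^2}\Big(V-\Lambda\Big(\sum_ew_ez_e\Big)\Big).$$

By Lemmas 6 and 7, $\psi_a(\chi^P,c(P))\ge0$ for every path $P$.

We check that $\psi_a$ is nonnegative at every solution of the model. All unit flows have $\sum_ez_e=L$. On unit flows $\psi_a$ is therefore a positive multiple of $V+\sum_ed_ez_e-d_0$, for some $d\ge0$ and some constant $d_0$. Given a solution, apply Definition 4 with $D:=\sum_ed_ez_e$. We get a mixed strategy with $\mathbb E\,c(P)\le V$ and $\mathbb E\,\ell(P)\le D$. Every path has $c(P)+\ell(P)\ge d_0$, so $V+D\ge d_0$, as required.

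Next apply Definition 4 with $D=0$, and with $d_e=0$ on $P_x$ and $d_e=1$ elsewhere. We get a solution with $z=\chi^{P_x}$ and with a value $V_x$ such that $0\le V_x-c(P_x)\le2\varepsilon$. At this solution

$$\psi_a=M(x,a)-\frac12+t_x,\qquad t_x:=\frac{4H}{\vartheta^2}\big(V_x-c(P_x)\big)\in[0,1/2].$$

By Lemma 1 this matrix has a factorization of order $\rho+1$. One more diagonal entry adds the nonnegative term $1/2-t_x$. ∎

We can now prove the main result.

**Theorem 9:** *For every $\delta>0$ there is a constant $C$ with the following property. For every $\eta\in(0,1]$ and every sufficiently small $\varepsilon>0$ there is a network with at most $(\ln(1/\varepsilon))^C$ arcs on which every $\varepsilon$-model, linear or semidefinite, has size at least*

$$\varepsilon^{-1/2+\delta}.$$

*In this network all costs lie in $[1-\eta,1]$, the arc probabilities differ by a factor at most $1+\eta$, and every path has accident probability at most $\eta$.*

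Proof: We may take $\eta$ rational and $\delta<1/2$. Choose first an integer $r$ and then an integer $g$ so large that

$$\frac{2^{-1/r}(g-5r-1)}{g+2r-1}>1-\delta . \tag{11}$$

Let $N:=k^g$ and let $k$ tend to infinity through odd values. By Theorem 3 the least order $\rho_k$ of a factorization of $M$ satisfies

$$\ln\rho_k\ge\big(2^{-1/r}(g-5r-1)-o(1)\big)\,k\ln k .$$

On the other hand $\ln W=(g+2r-1+o(1))\,k\ln k$. By (11), for large $k$,

$$\rho_k-2\ge W^{1-\delta}. \tag{12}$$

The numbers $m$, $L$ and $H$ are bounded by a fixed power of $k$. Hence $\varepsilon_k:=\vartheta^2/(16H)$ satisfies $\ln(1/\varepsilon_k)=(2+o(1))\ln W$.

Given a small $\varepsilon$, take the largest odd $k$ with $\varepsilon_k\ge\varepsilon$. The ratio of $\ln(1/\varepsilon_{k+2})$ to $\ln(1/\varepsilon_k)$ tends to one, so $W=\varepsilon^{-1/2+o(1)}$. By Lemma 8 and (12) every $\varepsilon$-model has size at least $\varepsilon^{-(1-\delta)/2+o(1)}$, which exceeds the stated bound for small $\varepsilon$. Finally $k\le\ln(1/\varepsilon)$, and this gives the bound on $m$. ∎

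So no bound of the form $m^{O(1)}\varepsilon^{-1/2+\delta}$ is possible, even when $\kappa$ and $1/y_{\min}$ are bounded. An exact model is an $\varepsilon$-model for every $\varepsilon$, and taking $\delta=1/4$ we obtain the following consequence.

**Corollary 10:** *There are a constant $\alpha>0$ and networks with arbitrarily large $m$ on which every exact model has size at least $\exp(m^\alpha)$.* ∎

We turn to the case in which each single path must have length at most $D$. Let $x^P$ be the vector of the probabilities of entering the arcs, equal to $y_{i-1}$ on the $i$-th arc of $P$ and to zero outside $P$. Then $c(P)=\sum_ep_ec_ex^P_e$. For all costs, the problem is thus linear optimization over

$$Q_D:=\operatorname{conv}\{x^P:\ \ell(P)\le D\}.$$

For positive integer lengths, the linear program of Serafini (2006) written on the copies of the graph describes $Q_D$ with $O(mD)$ inequalities. The power of $D$ is optimal.

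**Theorem 11:** *For every $\delta>0$ there is a constant $C$ such that, for arbitrarily large integers $D$, the following holds. There is a network with at most $(\ln D)^C$ arcs, equal accident probabilities and positive integer lengths, for which every system whose solution set projects onto $Q_D$ has size at least $D^{1-\delta}$.*

Proof: Take the same chain, with parameters such that (12) holds with $\delta/2$ in place of $\delta$. Give all arcs the same probability $p$, and put $d_e:=w_e+1$ and $D:=b+L$. In the $i$-th stage $x^P_e=(1-p)^{i-1}\chi^P_e$. After a rescaling of the variables, the system therefore projects onto $\operatorname{conv}\{\chi^P:w(P)\le b\}$.

By Lemma 6 the function $H_a(z)+H\,(b-\sum_ew_ez_e)$ is nonnegative on this set and equals $M(x,a)-1/2$ at $\chi^{P_x}$. As before, Lemma 1 turns a system of size $\rho$ into a factorization of $M$ of order $\rho+2$. Hence $\rho\ge W^{1-\delta/2}$. Since $W/\beta\le b\le W$, we have $D=W^{1+o(1)}$, and both claims follow for large $k$. ∎

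## 5. CONCLUSION

The use of expected lengths in the linear program for minimum risk strategies is essential to its size. With actual lengths no exact linear or semidefinite model has polynomial size. On acyclic networks the optimal power of $1/\varepsilon$ for approximate models is $1/2$. The optimal power of $D$ for describing the paths of bounded length is $1$. In both cases a linear program attains the exponent, and semidefinite constraints do not improve it.

Two questions remain. We have not tried to find the best polynomial factor in Theorem 5. Moreover, the constraints of that model depend on the accident costs, while those of Serafini's program do not. Theorem 9 applies also to models in which the costs appear only in the objective, but we do not know whether such models can attain the exponent $1/2$.

## 6. REFERENCES

Abboud, A., K. Bringmann, D. Hermelin and D. Shabtay (2022), "SETH-based lower bounds for Subset Sum and Bicriteria Path", *ACM Transactions on Algorithms*, **18**, article 6.

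Avis, D., and H.R. Tiwary (2015), "On the extension complexity of combinatorial polytopes", *Mathematical Programming*, **153**, 95-115.

Behrend, F.A. (1946), "On sets of integers which contain no three terms in arithmetical progression", *Proceedings of the National Academy of Sciences*, **32**, 331-332.

Ben-Tal, A., and A. Nemirovski (2001), "On polyhedral approximations of the second-order cone", *Mathematics of Operations Research*, **26**, 193-205.

Braun, G., S. Fiorini, S. Pokutta and D. Steurer (2015), "Approximation limits of linear programs (beyond hierarchies)", *Mathematics of Operations Research*, **40**, 756-772.

Erkut, E., and V. Verter (1998), "Modeling of transport risk for hazardous materials", *Operations Research*, **46**, 625-642.

Fiorini, S., S. Massar, S. Pokutta, H.R. Tiwary and R. de Wolf (2015), "Exponential lower bounds for polytopes in combinatorial optimization", *Journal of the ACM*, **62**, article 17.

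Gouveia, J., P.A. Parrilo and R.R. Thomas (2013), "Lifts of convex sets and cone factorizations", *Mathematics of Operations Research*, **38**, 248-264.

Grigoriev, D. (2001), "Complexity of Positivstellensatz proofs for the knapsack", *Computational Complexity*, **10**, 139-154.

Kushner, H.J., and P. Dupuis (1992), *Numerical methods for stochastic control problems in continuous time*, Springer, New York, NY.

Lee, J.R., P. Raghavendra and D. Steurer (2015), "Lower bounds on the size of semidefinite programming relaxations", in *Proceedings of the 47th ACM Symposium on Theory of Computing*, 567-576. Full version arXiv:1411.6317.

Pokutta, S., and M. Van Vyve (2013), "A note on the extension complexity of the knapsack polytope", *Operations Research Letters*, **41**, 347-350.

Razborov, A. (2016), "A new kind of tradeoffs in prop ositional proof complexity", *Journal of the ACM*, **63**, article 16.

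Serafini, P. (2006), "Dynamic programming and minimum risk paths", *European Journal of Operational Research*, **175**, 224-237.

White, D.J. (1993), "Minimising a threshold probability in discounted Markov decision processes", *Journal of Mathematical Analysis and Applications*, **173**, 634-646.

Yannakakis, M. (1991), "Expressing combinatorial optimization problems by linear programs", *Journal of Computer and System Sciences*, **43**, 441-466.
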